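# THE LIMITS OF AUGMENTED PRICING WHEN AGENTS OPTIMIZE APPROXIMATELY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented pricing coordinates locally constrained agents by adding a small quadratic charge to linear resource prices. We ask how much better any common price schedule can do when each agent may choose any plan within $\delta$ of its best profit. We consider concave agents sharing $m$ resources, with resource use and shadow prices of Euclidean norm at most one. Error is the larger of the revenue loss and the excess demand per agent. If the center may randomize its schedule and both quantities are computed from expectations, the best worst-case error is of order exactly $\min\{\delta^{1/3},m^{1/4}\delta^{1/2}\}$. The lower bound holds for linear agents with box constraints, against schedules that may be nonconvex, discontinuous and tailored to the system. Thus, for $m\ge\delta^{-2/3}$, deterministic augmented pricing is optimal up to a constant. Among convex schedules it is optimal up to a constant for every $m$. With few resources, a single nonconvex schedule does better: we obtain error $O(((m+\ln(1/\delta))\delta)^{3/8})$ in general, and the optimal $\delta^{1/2-o(1)}$ for one resource.

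## Introduction

A center that allocates resources through prices leaves the final decisions to the agents. This works only if the plans the agents find attractive also fit together. Linear prices often fail the test, because an agent described by a linear program (LP) may be indifferent among very different resource demands.

Jennergren [1] addressed this failure by charging $p^Tr+q\|r\|^2$ for a resource bundle $r$. Jose, Harker and Ungar [2] studied the same *augmented pricing* for agents with concave revenues and compact, convex feasible sets. They obtained market-clearing prices, recommended a small $q$, and suggested that other strictly convex surcharges would serve equally well.

A small $q$ has a cost, however. It leaves an LP agent almost indifferent, and an agent that solves its problem only to a tolerance $\delta$ may ignore the surcharge altogether. A large $q$ distorts the allocation. Balancing the two effects gives an error of order $\delta^{1/3}$. One may hope that a better schedule would avoid this compromise.

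Earlier work supplies the upper estimate but, to our knowledge, does not say whether it can be improved. The strong-concavity argument behind it is standard in smoothed and inexact dual decomposition [3, 4]. Cummings et al. [5] use that argument to coordinate agents with a short broadcast; their lower bounds concern the length of the message. Hsu et al. [6] bound the excess demand caused by exact ties in markets for indivisible goods. Roth et al. [7] randomize prices to meet supply constraints in expectation, and we treat randomization as they do.

This paper determines the best error, up to an absolute constant, over all lotteries of common schedules. We first show that no convex surcharge improves on the quadratic one. We then prove matching bounds for arbitrary schedules, and show how much of the improvement can be had without randomization. We close with the role of anonymity and one case that remains open.

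## The Need for a Margin

We use the agents of [2]. Norms are Euclidean unless marked, $z_+$ is the positive part of $z$, and $c,C>0$ are absolute constants. Throughout, $0<\delta\le1/4$. A *$\Delta$-maximizer* of a function is a point whose value is within $\Delta$ of the maximum.

**Definition 1** (Normalized system)**.** There are $n$ agents, $m$ resources, and a supply $b\in\mathbb R^m_+$ per agent. Agent $j$ has a compact convex feasible set $X^j\ni0$, a continuous concave revenue $f_j$, and a resource use $R^j:X^j\to\mathbb R^m_+$ with continuous convex components and $R^j(0)=0$. Let $F^*$ be the maximum of $\frac1n\sum_jf_j(x^j)$ subject to $\frac1n\sum_jR^j(x^j)\le b$.

The system is *normalized* if $\|R^j\|\le1$ on $X^j$ and this problem has a Lagrange multiplier $p^*\ge0$ with $\|p^*\|\le1$. That is, for all $x^j\in X^j$,

$$\frac1n\sum_jf_j(x^j)\le F^*+p^{*T}\Big(\frac1n\sum_jR^j(x^j)-b\Big).\tag{1}$$

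□

Every system with $b>0$ has a multiplier, and can be normalized by choosing the units of resources and money.

**Definition 2** (Error)**.** A *schedule* is a lower semicontinuous function $P:\mathbb R^m_+\to\mathbb R$, common to all agents. A *$\delta$-response* of Agent $j$ is a $\delta$-maximizer of $f_j(x)-P(R^j(x))$ on $X^j$.

A *lottery* is a finite list of equally likely schedules. An *outcome* specifies a $\delta$-response of every agent to every schedule on the list. Let $F$ and $r$ be its revenue and resource use, averaged over agents and schedules. The *error* of the lottery is the supremum, over outcomes, of

$$\max\{F^*-F,\ \|(r-b)_+\|\}.$$

A single schedule is a list of length one. □

The center may choose its lottery with full knowledge of the system and of $\delta$.

**Example 1.** Take one agent with $X=[0,1]$, $f(x)=R(x)=x$ and $b=1/2$. For $0<q\le1$, the augmented price with $p=1-q$ leaves the profit $qx(1-x)$. Its maximizer is the optimal allocation. Yet every feasible $x$ with $|x-1/2|\le\sqrt{\delta/q}$ is a $\delta$-response, so coordination is lost as $q\to0$. □

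Other convex surcharges cannot remove this difficulty.

**Example 2** (Convex schedules have error at least $\delta^{1/3}/300$)**.** Let $n$ be the least even integer with $n\ge\delta^{-1/3}$. Take one resource, $b=1/2$, $X^j=[0,1]$, $R^j(x)=x$, and

$$f_j(x)=x-\frac{(x-\theta_j)^2}{2n},\qquad\theta_j=\frac{j-1/2}{n}.$$

The system is normalized, with $p^*=1$. Let a lottery of convex schedules have error $\eta$, and write $E$ for the average over agents and schedules. Since $F^*-F=(b-r)+E(x-\theta_j)^2/2n$, every outcome satisfies

$$|r-b|\le\eta,\qquad E(x-\theta_j)^2\le4n\eta.$$

Under a convex schedule, the exact response $x_j$ is the image of $\theta_j$ under a proximal map. Hence $0\le x_{j+1}-x_j\le1/n$. Because $x_{j+1}$ is optimal for Agent $j+1$, Agent $j$ loses at most $(\theta_{j+1}-\theta_j)(x_{j+1}-x_j)/n\le\delta$ by choosing it.

If all agents $j<n$ make this switch, $r$ rises by $E(x_n-x_1)/n$. Therefore $E(x_n-x_1)\le2n\eta$. The $\theta_j$ have mean distance at least $1/4$ from any point, so

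$$\tfrac14\le E|\theta_j-x_1|\le2\sqrt{n\eta}+2n\eta.$$

This forces $n\eta\ge1/100$, and hence $\eta\ge\delta^{1/3}/300$. Adding unused resources extends the example to every $m$. □

## Optimality Conditions for Augmented Prices

Example 2 depends on convexity. Our main result covers all schedules. Put

$$\varepsilon=\min\{\delta^{1/3},\ m^{1/4}\delta^{1/2}\}.$$

**Proposition 1.** *For every $m$ and $\delta$:*

1. *There is a normalized system of finitely many LP agents with box constraints on which every lottery has error at least $c\varepsilon$.*
2. *Every normalized system has a single augmented price schedule with error at most $5\delta^{1/3}$.*
3. *Every normalized system has a lottery of nondecreasing schedules with error at most $10\varepsilon$.* □

**The Lower Bound.** We show that a schedule which sorts agents by their preferences must leave them a wide choice of nearly optimal plans. Perturbing Gaussian coefficients to find near-maximizers is a technique from the study of multiple peaks [8, 9]. Here we need a width estimate that is linear in the tolerance and uniform over all schedules.

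**Lemma 1.** *Let $\phi$, $\theta$ and $w$ be independent, where $\phi$ is drawn from a finite list of lower semicontinuous real functions on $[-1,1]^m$, $\theta$ is standard Gaussian in $\mathbb R^m$, and $w$ is uniform on $\{\pm m^{-1/2}\}^m$. Let $y(\theta)$ be the lexicographically least maximizer of $\theta^Ty-\phi(y)$. For $0<\Delta\le1$, let $W$ be the difference between the largest and smallest values of $w^Ty$ over the $\Delta$-maximizers. If $E\,\theta^Ty(\theta)\ge0.77m$, then $EW\ge\Delta/300$.*

*Proof.* Write $\theta=\theta^\perp+sw$ with $s=w^T\theta$. Then $s$ has the standard normal density $\varphi$ and is independent of $(\phi,w,\theta^\perp)$. Condition on this triple and put $g(s)=w^Ty(\theta^\perp+sw)$.

By its optimality at $s'$, the maximizer at $s'$ falls short of the maximum at $s$ by at most

$$(s-s')(g(s)-g(s')).\tag{2}$$

In particular, $g$ is nondecreasing. Let $V=g(2)-g(-2)$ and $\tau=\min\{4,\Delta/V\}$. Let $\tilde g(s)$ be the value of $g$ at the point of $[-2,2]$ nearest to $s$. For $|s|\le2$, Eq. 2 gives $W\ge\tilde g(s+\tau)-\tilde g(s-\tau)$. Consequently,

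$$\int_{-2}^2W\,ds\ \ge\ \tau V+\int_{2-\tau}^2g-\int_{-2}^{-2+\tau}g\ \ge\ \min\{4V,\Delta\}.$$

Let $H=\int_{-2}^2s\,g(s)\varphi(s)\,ds$. Pairing $s$ with $-s$ shows that $0\le H\le V$. Removing the conditioning, we obtain

$$EW\ge\varphi(2)\,\Delta\,E\min\{1,H\}.\tag{3}$$

Since $E\,ww^T=I/m$ and $w$ is independent of $(\theta,y(\theta))$,

$$E\,s\,g(s)=\frac{E\,\theta^Ty(\theta)}m\ge0.77,\qquad E\,g(s)^2=\frac{E\|y(\theta)\|^2}m\le1.$$

Also $E[s^2;|s|>2]<0.262$. The Cauchy–Schwarz inequality now gives $EH\ge0.77-\sqrt{0.262}>1/4$ and $EH^2\le1$. Finally, $\min\{1,H\}\ge H/2-H^2/16$, whose mean is at least $1/16$. As $\varphi(2)/16>1/300$, Eq. 3 proves the lemma. □

*Proof of part 1.* We may assume $m\le\delta^{-2/3}$. Otherwise we use only $\lfloor\delta^{-2/3}\rfloor$ resources, which changes $\varepsilon$ by a factor of at most $2^{1/4}$. Thus $\varepsilon=m^{1/4}\delta^{1/2}$, and

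$$\Delta:=m\delta/\varepsilon=\sqrt m\,\varepsilon\le1.$$

Let $p^*=\mathbf 1/\sqrt m$ and $b=p^*/2$. An agent of type $\theta\in\mathbb R^m$ has

$$X=[0,m^{-1/2}]^m,\qquad R(x)=x,\qquad f_\theta(x)=(\mathbf 1+2\varepsilon\theta)^Tx/\sqrt m.$$

Write $x=(\mathbf 1+y)/(2\sqrt m)$ with $y\in[-1,1]^m$. The $\delta$-responses to $P$ are then the $\Delta$-maximizers of $\theta^Ty-\phi(y)$, where $\phi(y)=(m/\varepsilon)(P(x)-p^{*T}x)$.

Choose a finite list of types, symmetric under negation, whose uniformly random member $\hat\theta$ can be coupled to a standard Gaussian $\theta$ with $E\|\theta-\hat\theta\|_1\le\zeta$. Such lists exist for every $\zeta>0$. We fix $\zeta$ below in terms of $m$ and $\delta$ alone.

The choices $y=\operatorname{sign}\hat\theta$ use exactly $b$ on average and maximize profit at the linear price $p^*$. Hence the system is normalized, and every outcome satisfies

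$$F^*-F=-p^{*T}(r-b)+\frac\varepsilon mE\big[\|\hat\theta\|_1-\hat\theta^Ty\big].\tag{4}$$

Suppose a lottery has error $\eta<10^{-4}\varepsilon$. The last term of Eq. 4 is nonnegative, and $p^{*T}(r-b)_+\le\eta$. It follows that this term is at most $2\eta$ and that $p^{*T}(r-b)\ge-\eta$. Therefore

$$\|r-b\|_1/\sqrt m=2p^{*T}(r-b)_+-p^{*T}(r-b)\le3\eta.$$

Since $r-b=Ey/(2\sqrt m)$, every outcome and every $w\in\{\pm m^{-1/2}\}^m$ satisfy

$$E\big[\|\hat\theta\|_1-\hat\theta^Ty\big]\le2m\eta/\varepsilon,\qquad|w^TEy|\le6\sqrt m\,\eta.\tag{5}$$

We transfer these bounds to $\theta$. Except on an event of probability at most $4\zeta/\Delta$, we have $\|\theta-\hat\theta\|_1\le\Delta/4$. In that case every $\Delta/2$-maximizer for $\theta$ is a $\Delta$-maximizer for $\hat\theta$. Apply Eq. 5 to the outcomes in which all agents minimize $\hat\theta^Ty$, maximize $w^Ty$, or minimize $w^Ty$ among their responses. With $W$ defined at tolerance $\Delta/2$, this gives

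$$E\big[\|\theta\|_1-\theta^Ty(\theta)\big]\le\frac{2m\eta}\varepsilon+2\zeta+4m\sqrt{\zeta/\Delta},\qquad EW\le12\sqrt m\,\eta+\frac{8\sqrt m\,\zeta}\Delta.$$

Fix $\zeta$ so that the terms containing it total at most $m/100$ in the first bound and $10^{-4}\Delta$ in the second. Then $EW\le0.0013\Delta$.

On the other hand, $E\|\theta\|_1=\sqrt{2/\pi}\,m$, so $E\,\theta^Ty(\theta)\ge0.77m$. Lemma 1 gives $EW\ge\Delta/600$, a contradiction. □

**The Upper Bounds.** For a bundle $s\in\mathbb R^m_+$, let

$$v_j(s)=\max\{f_j(x):x\in X^j,\ R^j(x)\le s\}.$$

This function is bounded, nondecreasing, concave and upper semicontinuous. We say that $s$ *covers* a plan $x$ if $R^j(x)\le s$ and $f_j(x)\ge v_j(s)-\delta$. The *loss* of $s$ at a linear price $p\ge0$ is

$$\ell_j(s)=\max_{x\in X^j}\big[f_j(x)-p^TR^j(x)\big]-\big[v_j(s)-p^Ts\big]\ge0.$$

Let $\Pi=\{p\ge0:\|p\|\le2\}$. A price $p\in\Pi$ *clears* a vector $z$ if $p^Tz=2\|z_+\|$. Equivalently, $p$ is the projection of $p+z$ onto $\Pi$. If $z(p)$ is continuous, Brouwer's theorem provides a $p$ that clears $z(p)$.

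**Lemma 2.** *Let $S_j$ be random bundles, and let $p$ clear $z=\frac1n\sum_jES_j-b$. Suppose the responses in an outcome are covered by bundles $S_j'$, which may depend on the schedule drawn. Suppose also that both families have mean loss at most $\gamma$ per agent, and that $\|\frac1n\sum_j(ES'_j-ES_j)\|\le\beta$. Then*

$$\max\{F^*-F,\|(r-b)_+\|\}\le\gamma+2\beta+\delta.$$

*Proof.* Weak duality gives $\frac1n\sum_j\max[f_j-p^TR^j]\ge F^*-p^Tb$. Together with Eq. 1, this yields

$$F^*+p^Tz-\gamma\le\frac1n\sum_jEv_j(S_j)\le F^*+\|z_+\|.$$

Hence $\|z_+\|\le\gamma$, and so $\|(r-b)_+\|\le\gamma+\beta$. The left inequality, applied to the $S_j'$, gives $F+\delta\ge F^*+p^Tz-2\beta-\gamma$. Since $p^Tz\ge0$, the lemma follows. □

*Proof of part 2.* Let $q=\delta^{1/3}$. The maximizer $S_j$ of $v_j(s)-p^Ts-q\|s\|^2$ is unique and continuous in $p$, so we may choose a clearing $p$.

The schedule is nondecreasing. Hence the resource use $S'_j$ of a $\delta$-response covers that response and is a $\delta$-maximizer of the same function. It follows that $q\|S_j'-S_j\|^2\le\delta$ and that both losses are at most $q+\delta$. Lemma 2 bounds the error by $q+2\sqrt{\delta/q}+2\delta\le5\delta^{1/3}$. □

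To do better, we offer a discrete menu of bundles. We use the Poisson representation of continuous logit choice [10], with the randomness placed in the prices, as it is for finitely many goods in [7].

Fix $p\in\Pi$, $q>0$, $\lambda\ge\delta$, and a function $\psi:\mathbb R^m\to\mathbb R_+$ such that $\psi(s)-q\|s\|^2$ is convex. Let $a_j$ maximize $v_j(s)-p^Ts-\psi(s)$ on $\mathbb R^m_+$, and let $D_j(s)$ be the shortfall of $s$ from this maximum. Then

$$D_j(s)\ge q\|s-a_j\|^2,\qquad\ell_j(s)\le D_j(s)+\max_{\|r\|\le1}\psi(r).\tag{6}$$

Let $\rho_j$ be the probability density on $\mathbb R^m_+$ proportional to $e^{-D_j/\lambda}$.

The *menu* is a Poisson process of items $(s,\pi)\in\mathbb R^m_+\times\mathbb R$ with intensity

$$\lambda^{-1}e^{(\pi-p^Ts-\psi(s))/\lambda}\,ds\,d\pi.$$

It defines $P(r)=\min\{\pi:(s,\pi)\text{ is an item and }s\ge r\}$. Almost surely, every $r$ lies below some item's bundle, and only finitely many items cost less than any given amount. Thus $P$ is a nondecreasing schedule.

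**Lemma 3.** *List the bundles of the menu as $S_{j1},S_{j2},\dots$ in decreasing order of $v_j(s)-\pi$. Let $N_j$ be the number of items within $\delta$ of the best. Then, for each $j$:*

1. *Every $\delta$-response is covered by some $S_{ji}$ with $i\le N_j$.*
2. *The $S_{ji}$ are independent with density $\rho_j$, and are independent of $N_j$.*
3. *$EN_j=e^{\delta/\lambda}\le1+2\delta/\lambda\le3$.*
4. *$ED_j(S_{j1})\le m\lambda$ and $Ee^{D_j(S_{j1})/2\lambda}\le2^m$.*

*Proof.* The agent's best profit is the largest value of $v_j(s)-\pi$ on the menu. If $x$ is a $\delta$-response and $(s,\pi)$ attains $P(R^j(x))$, then $f_j(x)-\pi\le v_j(s)-\pi$ are both within $\delta$ of that value. This proves the first claim.

Put $Z_j=\int e^{(v_j(s)-p^Ts-\psi(s))/\lambda}ds$ and $t=Z_je^{(\pi-v_j(s))/\lambda}$. In the coordinates $(s,t)$, the intensity is $\rho_j(s)\,ds\,dt$. The values $t_1<t_2<\cdots$ therefore form a unit-rate Poisson process with independent marks $S_{ji}$. The number $N_j$ counts the $t_i\le e^{\delta/\lambda}t_1$, so $EN_j=1+(e^{\delta/\lambda}-1)Et_1$. This proves the next two claims.

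The last is a standard property of log-concave densities (compare [11]). For $0<t<1$, convexity gives $D_j(a_j+t(s-a_j))\le tD_j(s)$. A change of variables then yields $Ee^{(1-t)D_j(S_{j1})/\lambda}\le t^{-m}$. Take $t=1/2$ for the exponential bound. For the mean, apply Jensen's inequality and let $t\to1$. □

We also need a result of Brascamp and Lieb.

**Lemma 4** ([12])**.** *If the density of $S$ is $e^{-\kappa\|s\|^2/2}$ times a log-concave function, with $\kappa>0$, then $\operatorname{Var}(u^TS)\le1/\kappa$ for every unit vector $u$.* □

*Proof of part 3.* By part 2, we may assume $m\le\delta^{-2/3}$. Take $q=\varepsilon$, $\lambda=q/m$ and $\psi(s)=q\|s\|^2$. Then $\delta/\lambda=\sqrt m\,q\le1$. The means $ES_{j1}$ are continuous in $p$ by dominated convergence. Choose $p$ to clear $\frac1n\sum_jES_{j1}-b$.

Lemma 4 gives $\operatorname{Var}(u^TS_{j1})\le1/(2m)$ for every unit vector $u$. By Lemma 3 and Eq. 6,

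$$E\max_{i\le N_j}u^T(S_{ji}-ES_{j1})\le(EN_j-1)\,E\big(u^T(S_{j2}-S_{j1})\big)_+\le\frac{2\delta}\lambda\cdot\frac1{2\sqrt m}=q,$$

$$E\max_{i\le N_j}\ell_j(S_{ji})\le q+m\lambda\,EN_j\le4q.$$

Now draw independent menus. The sample averages of these maxima converge almost surely to their means. The convergence is uniform in $u$, because the first maximum is Lipschitz in $u$ with an integrable constant. Hence some finite list of menus has averages at most $2q$ and $5q$, for all $j$ and $u$.

Lemma 2 applies to every outcome of this lottery, with $\beta=2q$ and $\gamma=5q$. The error is at most $9q+\delta\le10\varepsilon$. This completes the proof of Proposition 1. □

## Coordination with a Single Schedule

A lottery balances demand only on average. With few resources, the cube root can also be beaten without randomization.

**Proposition 2.** *Every normalized system has a single nondecreasing schedule with error at most*

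1. *$C\big((m+\ln(1/\delta))\,\delta\big)^{3/8}$, for any $m$;*
2. *$\delta^{1/2}\exp\big(C\sqrt{\ln(1/\delta)}\big)$, if $m=1$.* □

The first bound is $o(\delta^{1/3})$ when $m=o(\delta^{-1/9})$. By Proposition 1, the exponent $1/2$ in the second is optimal.

**Several Resources.** Agents with similar demands make correlated choices from a random menu. We limit the resulting fluctuation by making $\psi$ more curved where such agents are numerous. The added term is a smoothed form of the penalty used in convex clustering [13].

*Proof of part 1.* Put

$$M=m+\ln(1/\delta),\qquad L=(M\delta)^{1/4},\qquad q=L^{3/2},\qquad\lambda=\frac{qL^2}{8M}.$$

We seek error $O(q)$. If $L>1/64$, augmented pricing suffices. Otherwise $\delta/\lambda=8\sqrt L\le1$. For points $\alpha_1,\dots,\alpha_n$ of norm at most 2, let

$$\psi(s)=q\|s\|^2+\frac qn\sum_i\sqrt{L^2+\|s-\alpha_i\|^2}.$$

Without the second term, $a_j$ would be the resource use of some plan, and so would have norm at most 1. That term is $q$-Lipschitz, so by strong concavity it moves $a_j$ by at most 1. The $a_j$ and the means $ES_{j1}$ are continuous in $(p,\alpha)$. Brouwer's theorem therefore gives $(p,\alpha)$ such that $\alpha_j=a_j$ for all $j$ and $p$ clears $\frac1n\sum_jES_{j1}-b$.

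Let $B_j$ be the ball of radius $L$ about $a_j$. Lemma 3 and Eq. 6 give

$$E\|S_{j1}-a_j\|^2\le L^2,\qquad\Pr(S_{j1}\notin B_j)\le2^me^{-4M}\le\delta^4.$$

Let $T_j$ be the first of $S_{j1},S_{j2},\dots$ that lies in $B_j$. Its law is $\rho_j$ conditioned on $B_j$. By Cauchy–Schwarz, $E\|S_{j1}-T_j\|\le2L\delta^2\le q$.

Write $i\sim j$ if $\|a_i-a_j\|\le2L$, and let $\mu_j>0$ be the fraction of agents $i$ with $i\sim j$. The bundle $T_j$ depends only on items with bundles in $B_j$. Thus $T_i$ and $T_j$ are independent unless $i\sim j$.

If $i\sim j$, the Hessian of $\sqrt{L^2+\|s-a_i\|^2}$ on $B_j$ has least eigenvalue at least $L^2/(10L^2)^{3/2}\ge1/(32L)$. Lemma 4 then gives

$$V_j:=E\|T_j-ET_j\|^2\le\frac{32m\lambda L}{q\mu_j}\le\frac{4q^2}{\mu_j}.$$

It follows that

$$E\Big\|\frac1n\sum_j(T_j-ET_j)\Big\|^2\le\frac1{n^2}\sum_{i\sim j}\frac{V_i+V_j}2=\frac1n\sum_j\mu_jV_j\le4q^2.$$

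Consider the three nonnegative quantities

$$\Big\|\frac1n\sum_j(S_{j1}-ES_{j1})\Big\|,\qquad\frac1n\sum_j\max_{i\le N_j}\|S_{ji}-S_{j1}\|,\qquad\frac1n\sum_j\max_{i\le N_j}\ell_j(S_{ji}).$$

The first has mean at most $4q$. The second has mean at most $(2\delta/\lambda)(2L)=32q$. Since $\psi\le5q$ on the unit ball, the third has mean at most $5q+3m\lambda\le6q$. Some menu therefore makes their sum at most $42q$. Lemma 2, with $\beta=\gamma=42q$, finishes the proof. □

**One Resource.** On a line we can correct the total demand recursively. We first show how to make near-ties rare by a small change in marginal prices. The argument is a multiscale version of the exponential perturbation of Kalai and Vempala [14].

Put $\Delta=2\delta$ and $\Lambda=C\Delta\ln^3(1/\Delta)\ge\Delta$, with $C$ sufficiently large.

**Lemma 5.** *Let finitely many continuous functions $u_j$ be given on a closed interval $I\subseteq[0,1]$, and let $0<h\le1$. There is an $h$-Lipschitz function $\phi$ such that the sets of $\Delta$-maximizers of $u_j-\phi$ on $I$ have average diameter at most $\Lambda/h$.*

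*Proof.* Let $\nu=\lceil\log_2(1/\Delta)\rceil$ and $\alpha=h/(3(\nu+3)^2)$. For each closed dyadic interval $Q\subseteq[0,1]$ of length $w\ge2^{-\nu}$, let $\chi_Q(s)=(w-\operatorname{dist}(s,Q))_+$. At any point, at most three of the $\chi_Q$ of each length are positive.

Set $\phi=-\alpha\sum_QG_Q\chi_Q$, where the $G_Q$ are independent exponential variables of mean one. With probability above $3/4$, all $G_Q\le\nu+3$, and then $\phi$ is $h$-Lipschitz.

Fix $j$ and a length $w\ge\Delta/\alpha$, and put $t=\Delta/(\alpha w)\le1$. Let $A_Q$ be the event that $\chi_Q>0$ at every maximizer. Let $E_Q$ be the event that $A_Q$ fails but $Q$ contains a $\Delta$-maximizer.

Given the other variables, $A_Q$ holds when $G_Q$ is above some threshold and fails when it is below. On $E_Q$, raising $G_Q$ by more than $t$ produces $A_Q$. So on $E_Q$, the variable $G_Q$ lies within $t$ below the threshold, and

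$$\Pr(E_Q)\le(e^t-1)\Pr(A_Q).$$

At most three $A_Q$ of length $w$ hold at once. Hence some $E_Q$ of this length holds with probability at most $6t$.

If the diameter is at least $4w$, some $\Delta$-maximizer lies at least $2w$ from a maximizer, and so some $E_Q$ holds. Summing over the dyadic lengths bounds the expected diameter by

$$\frac{8\Delta}\alpha+\sum_{w\ge\Delta/\alpha}8w\cdot\frac{6\Delta}{\alpha w}\le\frac{56(\nu+1)\Delta}\alpha.$$

By Markov's inequality, the average diameter is at most twice this bound with probability at least $1/2$. Both requirements therefore hold for some $\phi$. □

Now let $u_j(s)=v_j(s)-\delta s^2$, which is continuous and strictly concave on $[0,1]$. Given a closed interval $I$, let $d_j(\sigma)$ maximize $u_j(s)-\sigma s$ on $I$. This demand is continuous and nonincreasing in $\sigma$. The *slopes* of a function are its difference quotients.

**Lemma 6.** *Let $K\ge2$ and $k\ge0$ be integers, $J$ a set of agents, $I\subseteq[0,1]$ a closed interval, $\sigma\in\mathbb R$ and $0<h\le1$. There is a function $P$ on $I$, with slopes in $[\sigma-h,\sigma+h]$, such that all $\Delta$-maximizers $s_j$ of $u_j-P$ on $I$ satisfy*

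$$\Big|\sum_{j\in J}\big(s_j-d_j(\sigma)\big)\Big|\le|J|\Big(K^{-k}+\frac{24^kK\Lambda}h\Big).$$

*Proof.* We use induction on $k$. The claim is trivial if $k=0$, if $J$ is empty, or if $I$ is a point. Call $\sum_Jd_j(\sigma)$ the *target*.

*Dividing the interval.* Put $g=h/(6K)$. For a parameter $\sigma_0\in[\sigma-h,\sigma]$, let $\sigma_i=\sigma_0+6ig$ and $\tau_i=\sigma_i-3g$. Let $\xi_0<\xi_K$ be the endpoints of $I$. For $0<i<K$, let $\xi_i$ be the larger of $\xi_{i-1}$ and the $\lceil i|J|/K\rceil$-th smallest of the numbers $d_j(\sigma_i)$, $j\in J$.

Consider the convex function with slope $\tau_i$ on $I_i=[\xi_{i-1},\xi_i]$. The total exact demand under it is continuous in $\sigma_0$. It is at least the target at $\sigma_0=\sigma-h$, and at most the target at $\sigma_0=\sigma$. Fix $\sigma_0$ so that it equals the target.

*Dividing the agents.* The sequence $d_j(\sigma_i)-\xi_i$ is nonincreasing in $i$, nonnegative at $0$ and nonpositive at $K$. If it vanishes at some $i$, call $\{\xi_i\}$ the *home* of Agent $j$. Otherwise it changes sign between some $i-1$ and $i$, and the home is $I_i$.

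For each $I_i$ of positive length, let $J_i$ be the set of agents with that home. At most $i|J|/K$ agents have $d_j(\sigma_i)<\xi_i$. These include at least $(i-1)|J|/K$ agents with $d_j(\sigma_{i-1})\le\xi_{i-1}$, none of whom is in $J_i$. Hence $|J_i|\le|J|/K$.

Call a continuous $P$ *admissible* if its slopes on each $I_i$ lie within $2g$ of $\tau_i$. Its slopes then lie in $[\sigma-h,\sigma+h]$. They are at least $\sigma_i+g$ to the right of $\xi_i$ and at most $\sigma_i-g$ to the left. Thus $u_j-P$ falls at rate at least $g$ away from the home of Agent $j$. Exact maximizers lie in the home. Every $\Delta$-maximizer lies within $\Delta/g$ of the home, and the nearest point of the home is again a $\Delta$-maximizer.

*Meeting the target.* Let $A_i(\tau)$ be the total demand of $J_i$ on $I_i$ at the linear price $\tau$. Apply Lemma 5, with Lipschitz constant $g/2$, to the functions $u_j(s)-(\tau_i\pm g/2)s$ for $j\in J_i$. This gives functions $P_i^\pm$ on $I_i$, with slopes between $\tau_i$ and $\tau_i\pm g$, for which the average diameter is at most $2\Lambda/g$.

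Fix exact maximizers under $P_i^\pm$, with totals $A_i^\pm$. The slope bounds imply

$$A_i(\tau_i+g)\le A_i^+\le A_i(\tau_i)\le A_i^-\le A_i(\tau_i-g).$$

Place each agent whose home is a point at that point. Start with all the $P_i^+$ and replace them by $P_i^-$ one at a time. The total demand starts at most at the target and ends at least at it, so it reaches or passes the target at some interval $I_i$. By continuity, a linear price $\tau\in[\tau_i-g,\tau_i+g]$ on that interval makes the total equal the target.

On this one interval, use the induction hypothesis with $k-1$, $J_i$, $\tau$ and $g$. Join all the pieces by adding constants. The resulting function is admissible, and the deviation from the target is at most

$$|J|\,\frac{\Delta+2\Lambda}g+\frac{|J|}K\Big(K^{1-k}+\frac{24^{k-1}K\Lambda}g\Big)\le|J|\Big(K^{-k}+\big(18+6\cdot24^{k-1}\big)\frac{K\Lambda}h\Big).$$

Since $18+6\cdot24^{k-1}\le24^k$, the induction is complete. □

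*Proof of part 2.* Take $I=[0,1]$ and choose $p$ to clear $\frac1n\sum_jd_j(p)-b$. The bundles $d_j(p)$ have loss at most $\delta$. Apply Lemma 6 to all the agents, with

$$\sigma=p,\qquad h=\sqrt\delta,\qquad k=\big\lceil\sqrt{\ln(1/\delta)}\,\big\rceil,\qquad K=3^k.$$

Charge $\min\{P(s):r\le s\le1\}$ for $r\le1$, and $P(1)$ for $r>1$. As in Lemma 3, every $\delta$-response is covered by a $\delta$-maximizer of $v_j-P$. Such a bundle is a $\Delta$-maximizer of $u_j-P$ and has loss at most $h+\delta$. By Lemma 2, the error is at most

$$h+2\delta+2\big(K^{-k}+24^kK\Lambda/h\big)\le\delta^{1/2}\exp\big(C\sqrt{\ln(1/\delta)}\big).$$

□

## Discussion

**Why the Number of Resources Matters.** The proofs suggest the following picture. Under a quadratic surcharge, every agent can drift a short distance in the same direction, and these drifts add up. A discrete menu holds most agents in place, since only a fraction of order $\delta/\lambda$ have a second acceptable item. Its cost in revenue is of order $m\lambda$. As $m$ grows, the center must reduce $\lambda$. At $m=\delta^{-2/3}$ the best choice is $\lambda=\delta$, and the menu no longer holds most agents in place. Proposition 1 shows that from this point on no other design gains more than a constant factor.

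**The Role of a Common Schedule.** The lower bounds rest on all agents facing the same prices. Let $r^{j*}$ be Agent $j$'s resource use in an optimal allocation. If that agent could be charged $p^{*T}r+\|r-r^{j*}\|$, its $\delta$-responses would stay within $\delta$ of $r^{j*}$ and lose at most $\delta$ in revenue. The error would then be at most $\delta$.

**What Remains Open.** For single schedules, our bounds determine the exponent of $\delta$ when $m=1$ and the order of the error when $m\ge\delta^{-2/3}$. They do not match in between. For fixed $m\ge2$, the best exponent lies between $3/8$ and $1/2$. Also, our upper bounds are existence results that use full knowledge of the agents. We have not shown how to reach the nonconvex schedules by price adjustment.

## Conclusion

When agents in a normalized system optimize to a tolerance $\delta$, augmented pricing coordinates them with worst-case error of order $\delta^{1/3}$. No convex schedule improves this order. Nonconvex schedules improve it when resources are few, and for lotteries the best order is exactly $\min\{\delta^{1/3},m^{1/4}\delta^{1/2}\}$. Once there are $\delta^{-2/3}$ resources, the quadratic schedule of [1, 2] is, in the worst case, within a constant factor of every common schedule and every lottery of them.
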